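\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{ddd}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SE}{\widetilde{\operatorname{SE}}}

\title{Solving the Linear Systems of DAG CTLNs\\ with One Scalar Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A combinatorial threshold-linear network (CTLN) obeys a different linear system for each set of active neurons. For networks built from a directed acyclic graph (DAG), Sadiq expressed the general solution of such a system through polynomials that count paths. The formula applies when the active subgraph is analytic, an associated polynomial has distinct roots, and the denominators in the formula are nonzero. Its proof assembles a characteristic polynomial, three families of eigenvectors and a fixed point. Can these be obtained together?

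In Section 2, we derive the whole formula, with one sign corrected, from a change of coordinates that leaves a single scalar differential equation to solve. No determinant or eigenvector verification is needed, nor is the original diagonalizability hypothesis. The reduction itself holds for every DAG. In Section 3, we add a short proof of Sadiq's in-degree condition for a CTLN with at least two neurons to have a nonnegative balanced state.
\end{abstract}

\section{Introduction}

A circuit that chooses between two options may favor one of them. In an attractor model the options are attractors, and the preference lies in the shapes of their basins. To see how wiring produces a preference, we therefore have to follow trajectories. Sadiq \cite{sadiq} pursued this program for networks wired by acyclic graphs, and found that pieces of their trajectories can be written down by counting paths.

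\medskip
\textbf{Question:} Why do the same path counts govern the rates, the modes and the fixed point of each linear piece?

\subsection{DAG CTLNs and Their Linear Systems}

Let $G$ be a directed graph on $[n]=\{1,\dots,n\}$ without loops. Fix $\theta,\delta>0$ and $0<\varepsilon<\delta/(1+\delta)$. The associated CTLN \cite{gr} is
$$
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,
\qquad
W_{ij}=\begin{cases}0&\text{if } i=j,\\ -1+\varepsilon&\text{if } j\to i,\\ -1-\delta&\text{otherwise,}\end{cases}
$$
where $[\cdot]_+=\max\{0,\cdot\}$. In the chamber where exactly the neurons of $\sigma\subseteq[n]$ receive positive input, the network follows the linear system
$$
L_\sigma:\qquad
\frac{dx_i}{dt}=-x_i+\sum_{j=1}^nW_{ij}x_j+\theta\quad(i\in\sigma),
\qquad
\frac{dx_j}{dt}=-x_j\quad(j\notin\sigma).
$$

The central theorem of \cite{sadiq} is the general solution of $L_\sigma$ for a class of DAGs. It is Theorem 6 there, proved in Chapter 4 and completed in Section 7.2. That proof, the only one we know, finds the characteristic polynomial with the Matrix Determinant Lemma and then verifies two families of eigenvectors. A path-counting lemma supplies the fixed point, and a second such lemma supplies a third family of eigenvectors. Diagonalizability and a count of multiplicities show that no solution is missing.

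We keep Sadiq's starting point, that the matrix on $\sigma$ is a nilpotent matrix plus a scalar matrix and a term of rank one. The rank-one term reads the total activity and feeds it back along the all-ones vector $\one$. From there the adjacency matrix $A$ passes it down the finite chain $\one,A\one,A^2\one,\dots$. Each coordinate along this chain is determined by the next, so only the last is unknown.

Such coordinates are classical. Splitting off the unobservable states and putting the rest in companion form comes from linear systems theory \cite{kalman,kailath}, and Godsil \cite{godsil} studies the vectors $A^k\one$ of a graph from this viewpoint. The fact that a generic rank-one perturbation removes one longest Jordan chain is due to H\"ormander and Melin \cite{hm}; see also \cite{rw}. Path counts of a DAG appear as coefficients of a characteristic polynomial in Stanley \cite{stanley}. Our contribution is to apply these ideas to $L_\sigma$. None of these results is assumed: Section 2 uses only elementary linear algebra and the solution of linear differential equations with constant coefficients.

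\subsection{Summary of Results}

Section 2 states and proves the general solution formula, and then treats examples, initial values and heterogeneous inputs. Section 3, on balanced states, is independent of that proof.

\subsection*{Major Original Contributions}

\begin{itemize}
\item Lemma~\ref{lem:basis} and Proposition~\ref{prp:scalar} reduce $L_\sigma$ to one scalar equation for every DAG. This includes the non-analytic graphs and repeated roots that the theorem of \cite{sadiq} excludes.
\item Theorem~\ref{thm:main}, which is Sadiq's formula in its completed form, follows by solving this equation. The entire proof is contained in Sections~\ref{sec:red} and~\ref{sec:gen}. Section~\ref{sec:den} shows that requiring the formula to be defined loses no case in which it is true.
\item Theorem~\ref{thm:bs}, Sadiq's Balanced State Theorem, receives a proof of a few lines.
\end{itemize}

\section{Path Polynomials and the Solutions of DAG CTLNs}

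Let $G$ be a DAG. The system $L_\emptyset$ is pure decay, so we fix a nonempty $\sigma\subseteq[n]$. Solutions and constants may be complex, and vectors in $\C^\sigma$ are extended by zeros to $\C^n$.

Let $A$ be the adjacency matrix of $G|_\sigma$, with $A_{ij}=1$ when $j\to i$, and let $\one\in\C^\sigma$ be the all-ones vector. Put $b=1+\delta$ and $c=-\varepsilon-\delta$. The definition of $W$ says
\begin{equation}\label{eq:W}
(-I+W)|_\sigma=\delta I-cA-b\,\one\one^T .
\end{equation}
The number of paths of length $k$ in $G|_\sigma$ is $n_k=\one^TA^k\one$, with $n_0=|\sigma|$. If $m$ is the maximum path length, then
$$A^{m+1}=0\qquad\text{and}\qquad n_m>0 .$$
The next two definitions are those of \cite{sadiq}, in matrix notation.

\begin{ddd}
Set
$$P(z)=\sum_{k=0}^m z^kA^k=(I-zA)^{-1},\qquad p(z)=P(z)\one,\qquad S(z)=\one^Tp(z)=\sum_{k=0}^m n_kz^k .$$
The entries of $P$ are the \textbf{pinned path polynomials} of $G|_\sigma$, and the entries of $p$ are its \textbf{localized path polynomials}.
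\end{ddd}

\begin{ddd}
Distinct $i,j\in\sigma$ form a \textbf{simply embedding} pair if they have the same out-neighbors in $\sigma$, that is, if $Ae_i=Ae_j$. The graph $G|_\sigma$ is \textbf{analytic} if it has a set $\SE$ of $|\sigma|-(m+1)$ such pairs whose vectors $e_i-e_j$ are linearly independent.
\end{ddd}

The rates in the formula are the roots of
$$f(\lambda)=(\delta-\lambda)^{m+1}-b\sum_{k=0}^m n_kc^k(\delta-\lambda)^{m-k}.$$
Note that $f(\delta)=-bn_mc^m\neq0$. With $\beta=c/\delta$ and $\gamma=c/b$, we also have
\begin{equation}\label{eq:values}
f(0)=\delta^m\big(\delta-bS(\beta)\big),\qquad f(-1)=b^{m+1}\big(1-S(\gamma)\big).
\end{equation}
Finally, for $j\notin\sigma$ let $w_j=(W_{\ell j})_{\ell\in\sigma}$ and $q_j=b^{-1}P(\gamma)w_j$, so that $(bI-cA)q_j=w_j$.

\begin{thm}[Theorem 6 in \cite{sadiq}]\label{thm:main}
Suppose that $G|_\sigma$ is analytic, that $f$ has distinct roots $\lambda_1,\dots,\lambda_{m+1}$, and that the numbers
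$$\Gamma=\frac{\theta}{bS(\beta)-\delta},\qquad \Gamma_j=\frac{\one^Tq_j}{1-S(\gamma)}\quad(j\notin\sigma)$$
are defined. Put $\alpha_k=(\varepsilon+\delta)/(\lambda_k-\delta)$ and $g_j=q_j+\Gamma_j\,p(\gamma)$. Then the solutions of $L_\sigma$ are exactly the functions
\begin{equation}\label{eq:main}
x(t)=\sum_{k=1}^{m+1}a_k\,p(\alpha_k)e^{\lambda_kt}
+\sum_{(i,j)\in\SE}a_{ij}(e_i-e_j)e^{\delta t}
+\sum_{j\notin\sigma}d_j(g_j-e_j)e^{-t}
+\Gamma\,p(\beta),
\end{equation}
where $a_k$, $a_{ij}$ and $d_j$ are arbitrary constants.
\end{thm}

\begin{rmk}\label{rmk:compare}
The statement in \cite{sadiq} also assumes that $(-I+W)|_\sigma$ is diagonalizable, and it takes for granted that $\Gamma$ and $\Gamma_j$ are defined. It writes $g_j$ entrywise, using
$$(q_j)_k=-\sum_{\ell\in\sigma,\ j\not\to\ell}P_{k\ell}(\gamma)-\frac{1-\varepsilon}{1+\delta}\sum_{\ell\in\sigma,\ j\to\ell}P_{k\ell}(\gamma),$$
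but with a plus sign before the second sum. This is a slip in substituting $W_{\ell j}=-1+\varepsilon$, as the first example in Section~\ref{sec:ex} confirms.
\end{rmk}

\subsection{Reduction of $L_\sigma$ to a Scalar Equation}\label{sec:red}

We first separate the chain $\one,A\one,\dots,A^m\one$ from the states that never affect the total activity,
$$K=\{v\in\C^\sigma\mid \one^TA^kv=0\text{ for }0\le k\le m\}.$$
Since $A^{m+1}=0$, we have $AK\subseteq K$.

\begin{lem}\label{lem:basis}
Every vector in $\C^\sigma$ has a unique expression
$$v+\sum_{k=0}^m u_k\,(cA)^k\one,\qquad v\in K,\quad u_k\in\C .$$
In particular, $\dim K=|\sigma|-(m+1)$.
\end{lem}

\begin{proof}
Suppose that $\sum_k u_k(cA)^k\one$ lies in $K$ and has a first nonzero coefficient $u_r$. Applying $\one^TA^{m-r}$ gives $u_rc^rn_m=0$, which is impossible. So the $m+1$ vectors $(cA)^k\one$ are independent modulo $K$. As $K$ is defined by $m+1$ linear equations, they form a basis modulo $K$.
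\end{proof}

Now we write $L_\sigma$ in these coordinates. Let $D=\delta-\frac{d}{dt}$, so that $De^{\lambda t}=(\delta-\lambda)e^{\lambda t}$.

\begin{prp}\label{prp:scalar}
For every DAG $G$ and nonempty $\sigma$, the solutions of $L_\sigma$ are exactly the functions
\begin{equation}\label{eq:all}
x(t)=\sum_{k=0}^m(D^{m-k}u)(t)\,(cA)^k\one+e^{\delta t}e^{-ctA}v_0+\sum_{j\notin\sigma}d_j(q_j-e_j)e^{-t},
\end{equation}
where $v_0\in K$ and $d_j\in\C$ are arbitrary, and $u$ is any solution of the scalar equation
\begin{equation}\label{eq:scalar}
f\Big(\frac{d}{dt}\Big)u=h,\qquad h(t)=-\theta+be^{-t}\sum_{j\notin\sigma}d_j\,\one^Tq_j .
\end{equation}
\end{prp}

\begin{proof}
The equations outside $\sigma$ say that $x_j=-d_je^{-t}$ for constants $d_j$. By \eqref{eq:W}, the equations in $\sigma$ then read
$$(D-cA)x_\sigma=(b\,\one^Tx_\sigma-\theta)\one+e^{-t}\sum_{j\notin\sigma}d_jw_j .$$
Since $(D-cA)(q_je^{-t})=w_je^{-t}$, the substitution $x_\sigma=y+e^{-t}\sum_jd_jq_j$ turns this into
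$$(D-cA)y=(b\,\one^Ty+h)\one .$$
Write $y(t)=v(t)+\sum_ku_k(t)(cA)^k\one$ as in Lemma~\ref{lem:basis}. The matrix $cA$ preserves $K$, sends each chain vector to the next, and kills the last. Also $\one^Ty=\sum_kn_kc^ku_k$. Comparing components gives the equivalent system
$$
(D-cA)v=0,\qquad Du_k=u_{k-1}\quad(1\le k\le m),\qquad Du_0=b\sum_{k=0}^mn_kc^ku_k+h .
$$
The first equation says that $v=e^{\delta t}e^{-ctA}v_0$ with $v_0\in K$. The middle equations say that $u_k=D^{m-k}u$, where $u=u_m$. The last then becomes $\big(D^{m+1}-b\sum_kn_kc^kD^{m-k}\big)u=h$, which is \eqref{eq:scalar}.
\end{proof}

\subsection{General Solutions for Analytic DAGs}\label{sec:gen}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The vectors $e_i-e_j$ with $(i,j)\in\SE$ are killed by both $A$ and $\one^T$, so they lie in $K$. They are independent and there are $\dim K$ of them, so they form a basis of $K$. Hence $e^{-ctA}v_0=v_0$, and the middle term of \eqref{eq:all} is the second sum in \eqref{eq:main}.

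Because $f$ has distinct roots, the solutions of \eqref{eq:scalar} are
$$u=\sum_{k=1}^{m+1}C_ke^{\lambda_kt}-\frac{\theta}{f(0)}+\sum_{j\notin\sigma}d_j\frac{b\,\one^Tq_j}{f(-1)}e^{-t},\qquad C_k\in\C .$$
The denominators that occur are nonzero by \eqref{eq:values}. For $\lambda\ne\delta$, a term $e^{\lambda t}$ of $u$ contributes to \eqref{eq:all} the vector
$$\sum_{k=0}^m(\delta-\lambda)^{m-k}(cA)^k\one\,e^{\lambda t}=(\delta-\lambda)^m\,p\Big(\frac{c}{\delta-\lambda}\Big)e^{\lambda t}.$$
Taking $\lambda=\lambda_k$ gives the first sum in \eqref{eq:main}, with $a_k=(\delta-\lambda_k)^mC_k$ arbitrary. By \eqref{eq:values}, the constant term of $u$ gives $\Gamma p(\beta)$, and its last sum gives $\sum_jd_j\Gamma_jp(\gamma)e^{-t}$. The latter combines with the last sum in \eqref{eq:all} to change each $q_j$ into $g_j$.
\end{proof}

\subsection{Vanishing Denominators}\label{sec:den}

What if the other hypotheses of Theorem~\ref{thm:main} hold but a denominator is zero? Suppose that a solution $x$ is a sum of constant vectors times exponentials. Then $u$, being a coordinate of $y$, is a linear combination of exponentials. Hence $h=f(d/dt)u$ contains no term $e^{\lambda t}$ with $f(\lambda)=0$. So no general solution of the shape \eqref{eq:main} exists in either of the following cases.

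\medskip
\textbf{Case 1:} $f(0)=0$. This happens for the analytic graph $1\to3\leftarrow2$ with $\sigma=[3]$, $\delta=1$ and $\varepsilon=1/4$, where $f(\lambda)=\lambda(\lambda+4)$.

\textbf{Case 2:} $f(-1)=0$ and some $\one^Tq_j\neq0$. This happens whenever $|\sigma|=1<n$, in agreement with the terms $te^{-t}$ in Chapter 2 of \cite{sadiq}.
\medskip

The only other possibility is that $f(0)\ne0$, $f(-1)=0$ and every $\one^Tq_j=0$. Then $h=-\theta$, and the proof above gives \eqref{eq:main} with $\Gamma_j=0$. Proposition~\ref{prp:scalar} applies in all three situations.

\subsection{Examples: One Decoy and Two}\label{sec:ex}

The Decoy Effect graph of \cite{sadiq} has three vertices and the single edge $3\to1$. Take $\sigma=\{1,2\}$ and write $\kappa=(1-\varepsilon)/b$. Then $A=0$, $q_3=(-\kappa,-1)^T$ and $\Gamma_3=1+\kappa$, so $g_3=(1,\kappa)^T$. For $(g_3-e_3)e^{-t}$ to solve the homogeneous system, we need $W|_\sigma\,g_3=w_3$, and this holds. The opposite sign in Remark~\ref{rmk:compare} would give $(1+2\kappa,\kappa)^T$, for which it fails.

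Now give each sink a decoy, with edges $3\to1$ and $4\to2$, and take $\sigma=[4]$. This graph is not analytic. We have $m=1$, the space $K$ is spanned by $e_1-e_2$ and $e_3-e_4$, and $A(e_3-e_4)=e_1-e_2$. Proposition~\ref{prp:scalar} gives
$$x(t)=(Du)\one+cu\,(e_1+e_2)+e^{\delta t}\big[(r-cst)(e_1-e_2)+s(e_3-e_4)\big],$$
where $r,s$ are arbitrary and $D^2u-4bDu-2bcu=-\theta$. Because of the term $te^{\delta t}$, eigenvectors alone could not have solved this system.

\subsection{The Initial Value Problem and Heterogeneous Inputs}

Given $x(0)$, we have $d_j=-x_j(0)$, and this determines $y(0)$. Its chain coordinates satisfy
$$\one^T(cA)^ry(0)=\sum_{k=0}^{m-r}n_{k+r}c^{k+r}u_k(0),\qquad r=m,m-1,\dots,0 .$$
This system is triangular with diagonal entries $n_mc^m\neq0$. It yields the values $D^{m-k}u(0)=u_k(0)$, which are initial data for \eqref{eq:scalar}. What remains of $y(0)$ is $v_0$.

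Chapter 7 of \cite{sadiq} also allows a different input $\theta_i$ at each neuron. Let $\vec\theta_\sigma=(\theta_i)_{i\in\sigma}$ and $q_0=\delta^{-1}P(\beta)\vec\theta_\sigma$. Since $(D-cA)q_0=\vec\theta_\sigma$, a function $x$ solves this heterogeneous system exactly when $x+q_0$ solves $L_\sigma$ with $\theta=b\,\one^Tq_0$. The proofs of Proposition~\ref{prp:scalar} and Theorem~\ref{thm:main} are valid for any real $\theta$, so both apply after this translation.

\section{Balanced States}

A balanced state is a solution of $Wx+\theta\one=0$, and it describes firing rates only if $x\geq0$. Sadiq obtains the following criterion from Farkas' Lemma. One can instead solve the equation $p=\one+\gamma Ap$, which for a DAG defines $p(\gamma)$. In this section $\sigma=[n]$, and $G$ may have cycles.

\begin{thm}[Theorem 7 in \cite{sadiq}]\label{thm:bs}
Let $G$ have $n\ge2$ vertices and maximum in-degree $d_{\max}$. If $(\varepsilon+\delta)d_{\max}\le1+\delta$, then $Wx+\theta\one=0$ has a solution $x\geq0$. In particular, $-\theta W^{-1}\one\geq0$ whenever $W$ is invertible.
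\end{thm}

\begin{proof}
Since $-1\le\gamma d_{\max}\le0$, the map $p\mapsto\one+\gamma Ap$ sends $[0,1]^n$ into itself. A continuous self-map of a cube has a fixed point by Brouwer's theorem. Call it $p$, and note that $p\neq0$. By \eqref{eq:W},
$$Wp=b(I-\gamma A-\one\one^T)p=b(1-\one^Tp)\one .$$
The diagonal of $W$ is zero, its other entries are negative, and $n\geq 2$, so $Wp$ has a negative entry. Thus $Wp$ is a negative multiple of $\one$, and a positive multiple of $p$ is the required $x$.
\end{proof}

The restriction $n\geq2$, tacit in \cite{sadiq}, is necessary because $W=0$ for a single neuron.

\section{Conclusions and Open Questions}

We asked why the same path counts govern the rates, the modes and the fixed point of $L_\sigma$. They are the coefficients of the scalar equation \eqref{eq:scalar}, and every exponential in a solution of that equation enters the network through the one vector $p$. The modes $p(\alpha_k)$, the fixed point $\Gamma p(\beta)$ and the corrections $\Gamma_jp(\gamma)$ are the cases $\lambda=\lambda_k$, $0$ and $-1$ of a single substitution. This describes one chamber at a time, and does not determine the basins of attraction.

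\subsection*{Open Questions}

\textbf{Question 1:} When a trajectory crosses a single chamber wall, one vertex enters or leaves $\sigma$. Can the chain coordinates be updated simply enough to follow a decision boundary through several chambers?

\medskip\noindent
\textbf{Question 2:} For which DAGs are all roots of $f$ real throughout the parameter range, so that $L_\sigma$ has no oscillating modes?

\end{document}
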